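# Fan-in thresholds for the projection net of a discretization-invariant operator network

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal approximation theorem for BelNet [1] rests on a projection net, which converts the values of an input function at $N$ variable sensors into its values at fixed points. Every neuron of that net reads all $N$ sensor positions. We study how far this fan-in can be lowered without losing the optimal accuracy, for inputs in the unit ball of $C^s([0,1]^d)$. Let $m$ be the dimension of the space of polynomials of degree less than $s$.

For independent uniform sensors and mean-square error, fan-in $m$ loses a power of $N$, while fan-in $m+1+\lfloor 2s/d\rfloor$ attains the optimal rate. The threshold is therefore exactly $m+1$ when $s<d/2$. If the sensor density is only known to lie between two positive constants, the threshold is logarithmic in $N$, and we find its leading constant. For arbitrary unordered layouts of $N\ge 2n$ sensors that meet all $n$ cells of a grid, we determine the best worst-case error at every fan-in, up to constants. As $n\to\infty$, the threshold is then of order $\sqrt N$.

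The lower bounds hold for any width, and even for terms that are nonlinear in the readings. They concern the projection stage, not an arbitrary nonlinear net placed after it.

## 1 Introduction

Operator networks approximate maps between function spaces from finitely many values of the input. In the constructions of [3, 4], these values are always taken at the same points. Several later architectures allow the points to change from one input to the next [2, 5, 6, 7].

Zhang, Leung and Schaeffer [1] proved universal approximation for one such architecture, BelNet. Their key step, [1, Lemma 3.7], produces a matrix-valued network $\mathcal N$ with

$$\mathcal N(\hat y)\,u(\hat y)\approx u(\hat z).\tag{1}$$

Here $\hat z$ is a fixed list of points and the layout $\hat y=(y_1,\dots,y_N)$ ranges over a set $K_y$. A fixed-sensor network does the rest. The net $\mathcal N$ is obtained by approximating a least-squares matrix as a function of all $Nd$ coordinates. No size bound is given, and $K_y$ is shown to be nonempty by repeating a fixed set of sensors.

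The weight that BelNet assigns to one reading thus depends jointly on every sensor. In a Monte Carlo projection, it depends on one sensor only. We ask how much joint dependence (1) requires. The answer is a constant, a multiple of $\log N$, or a multiple of $\sqrt N$, according to what is known about the layout.

Optimal rates for unrestricted weights are well understood, for deterministic points [8] and for random points [9]. Sums of functions of $k$ points are studied as $k$-ary Janossy pooling [10] and as body-ordered expansions [12]. The hierarchy in $k$ is known to be strict [10], and lower bounds on the latent dimension at a given $k$ appear in [11]. Weights that depend on the other sample points are known to accelerate Monte Carlo integration [13]. We know of no earlier result that identifies the order $k$ needed for optimal recovery from scattered noiseless samples.

Several of our tools are borrowed. Polynomial approximation of a matrix function or inverse gives expressions of bounded order, as in [12, 14]. Telescoping over scales is the idea of multilevel methods [15]. Symmetrization followed by the Markov and Chebyshev inequalities is the polynomial method [16, 17]. The two main additions are a determinant correction that vanishes on polynomials for every layout (Lemma 3.1), and an argument that lowers the order of an estimator by passing to a smaller scale (Lemma 3.3).

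### 1.1 Contributions

The following statements concern one entry of (1), for inputs in the unit ball of $C^s([0,1]^d)$ and projection nets of fan-in $k$.

1. For independent uniform sensors, the least $k$ that attains the optimal root-mean-square rate $N^{-s/d}$ lies between $\max\{m+1,\lceil 2s/d\rceil\}$ and $m+1+\lfloor 2s/d\rfloor$. It equals $m+1$ if $s<d/2$. At the upper value, polynomially many neurons suffice for any smooth non-polynomial activation.

2. For independent sensors with an unknown density between $a$ and $b$, where $0<a<1<b$, the threshold for the same rate is
$$(1+o(1))\,\frac sd\,\log N\Big/\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

3. Over all layouts of $N\ge2n$ sensors that meet each of $n\ge 2$ grid cells, the best worst-case error is, up to constants,
$$\min\Big\{1,\Big(\frac1n+\frac N{nk^2}\Big)^{s/d}\Big\}.$$

Section 2 fixes the setting and collects standard facts. Section 3 proves the three results. Section 4 gives examples and explains the scope of the lower bounds.

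## 2 Preliminary Results and Lemmata

Let $K_1=[0,1]^d$ and write $s=r+\mu$, with $r\ge0$ an integer and $0<\mu\le1$. Let $\|u\|_{C^s}$ be the maximum of the sup norms of the derivatives of order at most $r$ and the $\mu$-Hölder constants of those of order $r$. Let $V$ be the unit ball of this norm. The space $\mathcal P_r$ of polynomials of degree at most $r$ has dimension $m=\binom{r+d}{d}$.

The projection net of [1] is $\mathcal N=[\mathcal N^1,\dots,\mathcal N^N]$, where

$$\mathcal N^i(\hat y)=W_2^i\,\sigma(W_1^i\hat y+b_1^i)\in\mathbb R^C$$

multiplies the reading $u(y_i)$. We assume that $\sigma$ is continuous. The net has *fan-in* $k$ if each hidden neuron of $\mathcal N^i$ depends only on $y_i$ and at most $k-1$ other sensors.

**Definition 2.1.** A *rule of order $k$* is a function

$$\Phi(\hat y,v)=\sum_{S\subset[N],\ |S|\le k}\phi_S\big((y_i,v_i)_{i\in S}\big),$$

where each $\phi_S$ is Borel and bounded on bounded sets. It is *linear* if $\phi_S=\sum_{i\in S}w_{S,i}(y_S)v_i$ with continuous $w_{S,i}$. We write $\Phi(u)=\Phi(\hat y,u(\hat y))$.

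At fan-in $k$, every entry of $\mathcal N(\hat y)v$ is a linear rule of order $k$. Orders add when rules are multiplied.

Fix a target $z\in K_1$, and let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. We consider three sensor models.

- **Uniform.** The $y_i$ are independent and uniform. The error is $\sup_{u\in V}\|\Phi(u)-u(z)\|_2$.
- **Unknown density.** The $y_i$ are independent with a common density $\rho$. The error is the supremum of the same quantity over all densities with $a\le\rho\le b$, where $0<a<1<b$ are fixed.
- **Arbitrary.** Divide $K_1$ into $n=h^{-d}\ge2$ closed cubes of side $h$. The error is the supremum of $|\Phi(u)-u(z)|$ over $u\in V$ and all layouts that meet every cube.

Let $E_U(k)$, $E_D(k)$ and $E_A(k)$ be the respective infima over rules of order $k$. All our upper bounds use linear rules. They also control the larger quantity

$$\operatorname{err}\Phi=\sup_{u\in V}|\Phi(u)-u(z)|,$$

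in which the supremum is taken after the layout is drawn.

The symbols $\lesssim$, $\asymp$ and the constants $A,c>0$ may depend on $d,s$ and other parameters declared fixed. They never depend on $N$, $n$ or $z$. Put

$$B(H)=\{y\in K_1:\|y-z\|_\infty\le H\},\qquad y^H=z+(y-z)/H.$$

For $H\le1$, the condition $y^H\in K_1$ implies $y\in B(H)$. The Taylor polynomial $T_u\in\mathcal P_r$ of $u\in V$ at $z$ satisfies

$$|u-T_u|\lesssim H^s\quad\text{on }B(H).\tag{2}$$

If $\psi$ is a fixed smooth function supported in $[-1,1]^d$, then $H^s\psi((\cdot-z)/H)$ has $C^s$ norm $O(1)$ for $H\le1$. Hence $V$ contains a *bump of radius $H$*: a function $u$ with $u(z)\gtrsim H^s$ that vanishes where $\|y-z\|_\infty\ge H$.

Sensors that miss a bump cannot distinguish $u$ from $-u$. Uniform sensors miss $B(N^{-1/d}/4)$ with probability at least $1/2$. Also, every grid cell has a point at distance at least $h/2$ from $z$. Therefore, for all $k$,

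$$E_D(k)\ge E_U(k)\gtrsim N^{-s/d},\qquad E_A(k)\gtrsim n^{-s/d}\quad(N\ge n).\tag{3}$$

**Lemma 2.2 (Chebyshev and Markov; see [18]).** *Let $0<t_0<t_1$ and*

$$\omega(t_0,t_1)=\frac{\sqrt{t_1}-\sqrt{t_0}}{\sqrt{t_1}+\sqrt{t_0}}\le \exp\big(-2\sqrt{t_0/t_1}\big).$$

1. *If $\deg P\le k$ and $|P|\le1$ on $[t_0,t_1]$, then $|P(0)|\le\omega^{-k}$, and $|P'|\le 2k^2/(t_1-t_0)$ on $[t_0,t_1]$.*
2. *There is a polynomial $R$ of degree $k$, with $R(0)=1$ and all zeros in $[t_0,t_1]$, such that $|R|\le\min\{1,2\omega^k\}$ on $[t_0,t_1]$.*

**Lemma 2.3 (Bernstein; see [19]).** *Let $\xi_i$ be independent, with $|\xi_i|\le1$ and $\sum\mathbb E\xi_i^2\le\lambda$. Put $\Sigma=\sum(\xi_i-\mathbb E\xi_i)$. Then*

$$\mathbb P(|\Sigma|\ge t)\le2\exp\Big(-\frac{t^2}{2\lambda+2t}\Big),\qquad \|\Sigma\|_p\le A(\sqrt{p\lambda}+p)\quad(p\ge1),$$

*with an absolute constant $A$.*

**Lemma 2.4 (see [20, 21]).** *If $\sigma$ is continuous and not a polynomial, networks with one hidden layer are dense in $C([0,1]^D)$. If $\sigma$ is also $C^\infty$, a function with $C^1(\mathbb R^D)$ norm at most one is approximated on $[0,1]^D$ within $O_D(W^{-1/D})$ by $W$ neurons.*

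## 3 Main Results

### 3.1 Uniform sensors

We begin with the construction. It passes from a coarse polynomial fit to a fine one by changing one equation at a time.

**Lemma 3.1.** *Let $\nu=\lfloor 2s/d\rfloor$. For uniform sensors, there is a linear rule of order $m+1+\nu$ with $\|\operatorname{err}\Phi\|_2\lesssim N^{-s/d}$.*

*Proof.* Let $\alpha,\beta$ range over multi-indices of length at most $r$. Choose smooth functions $\psi_\alpha$ supported in $K_1$ with

$$\int\psi_\alpha(y)(y-z)^\beta\,dy=\delta_{\alpha\beta}.$$

A fixed nonnegative smooth weight times a dual basis of $\mathcal P_r$ will do, with bounds uniform in $z$.

Put $H_j=2^{-j}$ and $\lambda_j=NH_j^d$, and let $J$ be the last index with $\lambda_J\ge1$. Define

$$\ell_{j,\alpha}(u)=\frac1{\lambda_jH_j^{|\alpha|}}\sum_i\psi_\alpha(y_i^{H_j})\,u(y_i).$$

Start with the system $(\ell_{0,\alpha})_\alpha$. At each level $j=1,\dots,J$, replace $\ell_{j-1,\alpha}$ by $\ell_{j,\alpha}$, one $\alpha$ at a time. For any of these systems $(\ell_\alpha)$ and a scale $H$, set

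$$G_{\alpha\beta}=H^{|\alpha|-|\beta|}\ell_\alpha\big((\cdot-z)^\beta\big),\qquad f_\alpha=H^{|\alpha|}\ell_\alpha(u).$$

Then $\mathbb EG=I$. When $G$ is invertible, $(G^{-1}f)_0$ is the value at $z$ of the polynomial $p\in\mathcal P_r$ with $\ell_\alpha(p)=\ell_\alpha(u)$ for all $\alpha$. This value does not depend on $H$.

For a system created at level $j$, take $H=H_j$ and define

$$F=\begin{cases}(G^{-1}f)_0,&\|G-I\|\le1/2,\\ u(z),&\text{otherwise.}\end{cases}$$

The quantities $F$ are used only in the analysis.

Consider a step at level $j$ that changes row $\alpha$ and takes $(G,f,F)$ to $(G',f',F')$. Write both systems at scale $H_j$, and put

$$X=\|G-I\|+\|G'-I\|,\qquad Z=1+\lambda_j^{-1}\#\{i:y_i\in B(2H_j)\}.$$

The entries of $G$ and $G'$ are $O(Z)$. For each fixed $p$, Lemma 2.3 gives $\|X\|_p\lesssim\lambda_j^{-1/2}$ and $\|Z\|_p\lesssim1$. The fits reproduce $T_u$, so (2) gives

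$$|F-u(z)|+|F'-u(z)|\lesssim H_j^sZ.\tag{4}$$

Define the bordered determinant

$$\Delta(u)=\det\begin{pmatrix}G&f\\ G'_{\alpha,\cdot}&f'_\alpha\end{pmatrix}.$$

It is a linear rule of order $m+1$. If $u\in\mathcal P_r$, its last column is a combination of the others, so it vanishes for every layout. Hence

$$|\Delta(u)|=|\Delta(u-T_u)|\lesssim H_j^sZ^{m+1}.\tag{5}$$

Changing the scale by a factor of two conjugates $G$ by a diagonal matrix of condition number $2^r$. Thus, if $X\le2^{-r-1}$, both $F$ and $F'$ are the true fitted values. Only one equation has changed, so the Schur complement formula gives

$$F'-F=(G'^{-1})_{0\alpha}\big(f'_\alpha-G'_{\alpha,\cdot}G^{-1}f\big)=\Delta\,\Gamma,\qquad \Gamma=\frac{(G'^{-1})_{0\alpha}}{\det G}.$$

Let $\Gamma_\nu$ be the Taylor polynomial of $\Gamma$ of degree $\nu$ at $(G,G')=(I,I)$. Then $\Delta\Gamma_\nu$ is a linear rule of order $m+1+\nu$. For every layout and every $u\in V$,

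$$|F'-F-\Delta\Gamma_\nu|\lesssim H_j^sZ^{m+1}X^{\nu+1}.\tag{6}$$

For $X\le2^{-r-1}$, this follows from (5) and Taylor's theorem. For larger $X$, it follows from (4), (5) and $|\Gamma_\nu|\lesssim X^\nu$.

In the same way, the initial $F$ differs from the linear rule $\sum_{i=0}^\nu((I-G)^if)_0$ by $O(Z\|G-I\|^{\nu+1})$.

Let $\Phi$ be this initial rule plus all the increments $\Delta\Gamma_\nu$. Sum (6) over the steps, and apply (4) to the final system. This gives

$$\|\operatorname{err}\Phi\|_2\lesssim H_J^s+\sum_{j=0}^JH_j^s\lambda_j^{-(\nu+1)/2}
\lesssim N^{-s/d}\Big(1+\sum_{j=0}^J\lambda_j^{s/d-(\nu+1)/2}\Big).$$

The last sum is bounded because $\nu+1>2s/d$. ∎

For the lower bound, it is convenient to let the number of sensors be random. Let $V(H,\tau)$ consist of the functions with $\|u\|_{C^s}\le\tau$ that vanish outside $B(H)$. A *Poisson rule of order $j$ on $B(H)$* is an expression

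$$\Phi(u)=\sum_{i=0}^j\ \sum_{T\subset\eta,\ |T|=i}t_i(T,u|_T),\tag{7}$$

where $\eta$ is a Poisson process of intensity $N$ on $B(H)$. The kernels $t_i$ are symmetric, Borel and bounded on bounded sets.

**Lemma 3.2.** *Fix $k$ and let $N$ be large. Suppose that a rule of order $k$ has error $e$ in the uniform model. Then $e\gtrsim N^{-k/2}$, and some Poisson rule of order $k$ on $B(1/4)$ has $L^2$ error $O(e)$ for every $u\in V(1/4,1)$.*

*Proof.* Restrict to $u\in V(1/4,1)$. Average the rule over permutations of the sensors. Then average over the positions of the sensors outside $B(1/4)$, whose readings are zero. Neither operation increases the error.

Each term now depends only on those of its sensors that lie in $B(1/4)$. Inclusion–exclusion puts the rule in the form (7), with $\eta$ the set of sensors in $B(1/4)$. Their number $M$ is binomial with parameters $N$ and $p=|B(1/4)|\in[4^{-d},1/2]$.

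Apply formula (7) to $M$ independent uniform points in $B(1/4)$. Counting pairs of subsets shows that its mean-square error is a polynomial in $M$ of degree at most $2k$, valid for all integers $M\ge0$.

Let $M$ be either binomial or Poisson, with mean $Np$. In both cases, $(M-Np)/\sqrt N$ has bounded moments and is asymptotically Gaussian, with variance bounded below. Consider polynomials of degree at most $2k$ in this variable. By compactness, for large $N$ both $L^1$ norms on this space are uniformly equivalent to the norm of the coefficient vector. Replacing the binomial law by the Poisson law therefore increases the mean-square error by at most a constant factor.

Finally, let $u$ be a bump of radius $1/4$. Let $g(M)$ be the conditional mean of $\frac12(\Phi(u)-\Phi(-u))-u(z)$. Then $\deg g\le k$, $g(0)=-u(z)$ and $\mathbb E|g(M)|\le e$. Its coefficients in the variable $(M-Np)/\sqrt N$ are $O(e)$, so $1\lesssim|g(0)|\lesssim eN^{k/2}$. ∎

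The next lemma is the main step. At $j\le m$ generic points, the readings of a narrow bump agree with those of a polynomial. That polynomial can be hidden in a random background that varies on a larger scale.

**Lemma 3.3.** *Fix $1\le j\le m$, $1\le q'<q\le2$ and $0<\tau\le1$. There is $\gamma\in(0,1)$ with the following property. Let $H\le1/4$, let $\lambda=NH^d$ be sufficiently large, and define $H'$ by $NH'^d=\lambda^\gamma$.*

*If a Poisson rule of order $j$ on $B(H)$ has $L^q$ error at most $e$ on $V(H,\tau)$, then some Poisson rule of order $j-1$ on $B(H')$ has $L^{q'}$ error $O(e)$ on $V(H',\tau/2)$.*

*Proof.* Put $\Lambda=N|B(H')|\asymp\lambda^\gamma$. Let $x=(x_1,\dots,x_j)$ be independent uniform points of $B(H')$, independent of $\eta$. For large $\lambda$, we have $\Lambda\ge1$ and $H'\le H/2$.

*Step 1: a bound for the top kernel.* For $w\in V(H,\tau)$, let $\mathcal E(\eta)=\Phi(w)-w(z)$. Then

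$$t_j(x,w(x))=\sum_{T\subset[j]}(-1)^{j-|T|}\,\mathcal E(\eta\cup x_T).$$

Relative to the law of $\eta$, the law of $\eta\cup x_T$ has density

$$\frac{M(M-1)\cdots(M-|T|+1)}{\Lambda^{|T|}},$$

where $M$ counts the points in $B(H')$.

The event that $\eta$ has at most $2\Lambda$ points in $B(H')$ is independent of $x$ and has probability at least $1/2$. On the configurations $\eta\cup x_T$ arising from this event, the density is at most $(2+j)^j$. Consequently,

$$\|t_j(x,w(x))\|_q\lesssim e\qquad\text{for all }w\in V(H,\tau).\tag{8}$$

*Step 2: a random background.* Choose a smooth $\chi$ supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. For $\xi\in\mathbb R^m$, put

$$w_\xi(y)=c\,H^s\chi\Big(\frac{y-z}H\Big)\sum_{|\beta|\le r}\xi_\beta\Big(\frac{y-z}H\Big)^\beta.$$

Take $c$ so small that $w_\xi\in V(H,\tau/2)$ for $\xi\in[-2,2]^m$. Let $\pi$ be a Lipschitz probability density on $\mathbb R^m$ supported in $[-1,1]^m$. For $u\in V(H',\tau/2)$, define

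$$\Psi(u)=\int\mathbb E\big[\Phi(u+w_\xi)-\Phi(w_\xi)\,\big|\,\eta\cap B(H')\big]\,\pi(\xi)\,d\xi.$$

Then $\|\Psi(u)-u(z)\|_q\le2e$. Since $u$ vanishes outside $B(H')$, this is a Poisson rule of order $j$ on $B(H')$. Terms that contain a point outside $B(H')$ integrate to terms of lower order. The top kernel is therefore

$$g(x,v)=\int\big[t_j(x,v+w_\xi(x))-t_j(x,w_\xi(x))\big]\pi(\xi)\,d\xi.$$

By (8), $\|g(x,u(x))\|_q\lesssim e$.

*Step 3: the new top kernel is small.* Since $j\le m$, we can select $j$ distinct monomials in $\mathcal P_r$. Let $W(x)$ be the determinant of their values at the points $(x_i-z)/H'$. It is a fixed nonzero polynomial in these points, whose joint density on $[-1,1]^{dj}$ is at most one. The Remez-type inequality of [22] bounds the volume of the set where such a polynomial is smaller than $\theta$ by $A\theta^{c_1}$, for some $c_1>0$. Thus

$$\mathbb P(|W|<\theta)\lesssim\theta^{c_1}.$$

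We take $\theta=(H'/H)^{\mu/2}$.

Taylor expansion about a point of $K_1$ at distance $2H'$ from $z$ shows that $\sup|u|\lesssim H'^s$. Suppose $|W(x)|\ge\theta$. By Cramer's rule, $u$ is interpolated at $x$ by a polynomial in $(y-z)/H'$ with coefficients $O(H'^s/\theta)$. On $B(H')$, this polynomial equals $w_\zeta$, where

$$|\zeta_\beta|\lesssim\theta^{-1}(H'/H)^{s-|\beta|}\le\theta.$$

For large $\lambda$, we have $\zeta\in[-1,1]^m$. Translating $\xi$ gives

$$|g(x,u(x))|=\Big|\int t_j(x,w_\xi(x))\big(\pi(\xi-\zeta)-\pi(\xi)\big)d\xi\Big|
\lesssim\theta\int_{[-2,2]^m}|t_j(x,w_\xi(x))|\,d\xi.$$

Use (8) on this event and Hölder's inequality on its complement. We obtain

$$\|g(x,u(x))\|_{q'}\lesssim e\big(\theta+\theta^{c_1(1/q'-1/q)}\big)\lesssim e\,\lambda^{-c_2(1-\gamma)},$$

where $c_2>0$ does not depend on $\gamma$.

*Step 4: deleting the top terms.* Condition on the number $M$ of points in $B(H')$ and use the triangle inequality. The sum of the terms of order $j$ in $\Psi$ has $L^{q'}$ norm at most

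$$\|M^j\|_{q'}\,\|g(x,u(x))\|_{q'}\lesssim e\,\lambda^{\gamma j-c_2(1-\gamma)}.$$

Choose $\gamma$ with $\gamma j\le c_2(1-\gamma)$, and delete these terms. ∎

**Theorem 3.4 (Uniform sensors).** *There is $\epsilon_0=\epsilon_0(s,d)>0$ such that, for all large $N$,*

$$E_U(m)\gtrsim N^{-s/d+\epsilon_0}.$$

*The least fixed order $k^*$ with $E_U(k^*)=O(N^{-s/d})$ satisfies*

$$\max\{m+1,\lceil2s/d\rceil\}\le k^*\le m+1+\lfloor2s/d\rfloor.$$

*In particular, $k^*=m+1$ if $s<d/2$.*

*Proof.* Take a rule of order $m$ with error $e$. Apply Lemma 3.2. Then apply Lemma 3.3 $m$ times, lowering $q$ from $2$ to $1$ in steps of $1/m$.

The result has order zero, so it is a constant. Its error is $O(e)$ on $V(H,2^{-m})$, where $NH^d\gtrsim N^{\gamma'}$ for some $\gamma'=\gamma'(s,d)>0$. This class contains two functions whose values at $z$ differ by at least $cH^s$. Hence

$$e\gtrsim H^s\gtrsim N^{-s/d+\gamma's/d}.$$

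The inequality $k^*\ge2s/d$ follows from Lemma 3.2. The upper bound is Lemma 3.1. ∎

### 3.2 Sensors with an unknown density

The remaining upper bounds share one construction. Choose $m$ points of $(0,1)^d$ that are unisolvent for $\mathcal P_r$. Around them, take small disjoint closed cubes $Q_1,\dots,Q_m\subset K_1$. If the cubes are small enough, interpolation at any tuple in $\prod_lQ_l$ is uniformly bounded in the sup norm on $K_1$.

Let $\chi_l:\mathbb R^d\to[0,1]$ be continuous, supported in $Q_l$, and equal to one on a smaller cube. Given $H_0\le1$, put

$$H_j=2^{-j}H_0,\qquad M_{j,l}=\sum_i\chi_l(y_i^{H_j}).$$

**Lemma 3.5.** *Let the layout have any distribution, possibly a point mass. Let $R_0,\dots,R_J$ be polynomials of degree at most $D$, where $D\ge1$, such that*

$$R_j(0)=1,\qquad \|R_j(M_{j,l})\|_{4m}\le\delta_j\le1\quad\text{for all }j,l.$$

*For each linear rule $\Psi$ of order $k_0$, there is a linear rule $\Phi$ of order $k_0+2mD$ with*

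$$\|\operatorname{err}\Phi\|_2\lesssim H_J^s+\delta_0\|\operatorname{err}\Psi\|_4+\sum_{j=0}^J\delta_jH_j^s.$$

*The rule $\Phi$ is built from $\Psi$, the $H_j$ and the $R_j$, without reference to the distribution.*

*Proof.* Let $L_{i_1,\dots,i_m}u\in\mathcal P_r$ interpolate $u$ at the indicated sensors. Define

$$S_j=\sum_{i_1,\dots,i_m}\ \prod_{l=1}^m\chi_l(y_{i_l}^{H_j})\,(L_{i_1,\dots,i_m}u)(z),$$

omitting terms of weight zero. This is a linear rule of order $m$. Put $I_j=S_j/\prod_lM_{j,l}$, with $I_j=u(z)$ if the denominator vanishes. By (2), $|I_j-u(z)|\lesssim H_j^s$.

Let $\Pi_j=\prod_l(1-R_j(M_{j,l}))$. Since $t$ divides $1-R_j(t)$, the product $\Pi_jI_j$ is a linear rule of order $mD$. Therefore

$$\Phi=(1-\Pi_0)\Psi+\Pi_0I_0+\sum_{j=1}^J\Pi_{j-1}\Pi_j(I_j-I_{j-1})$$

is a linear rule of the stated order. Its error is

$$\Phi-u(z)=\big(I_J-u(z)\big)+(1-\Pi_0)(\Psi-I_0)+\sum_{j=1}^J(\Pi_{j-1}\Pi_j-1)(I_j-I_{j-1}).$$

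Expanding the products and using Hölder's inequality gives $\|1-\Pi_0\|_4\lesssim\delta_0$ and $\|1-\Pi_{j-1}\Pi_j\|_2\lesssim\delta_{j-1}+\delta_j$. The bound follows. ∎

**Theorem 3.6 (Unknown density).** *Fix $0<a<1<b$. Put $\omega=\omega(a,b)$ and*

$$k_N=\frac{s\log N}{d\log(1/\omega)}.$$

*Then $E_D(k)\gtrsim\omega^k$, uniformly in $k$ and $N$. For each fixed $\epsilon>0$, we have $E_D(k)\lesssim N^{-s/d}$ whenever $k\ge(1+\epsilon)k_N$.*

In particular, an order $k\le(1-\epsilon)k_N$ loses a factor of at least $cN^{\epsilon s/d}$.

*Proof. Lower bound.* Let $\rho_t$ equal $t$ on $B(H)$ and be constant elsewhere, with total mass one. Fix $H=H(a,b,d)$ so small that $a\le\rho_t\le b$ for all $t\in[a,b]$.

Let $u$ be a bump of radius $H$, and let $\Phi$ have order $k$ and error $e$. The density $\rho_t$ is affine in $t$, so

$$g(t)=\tfrac12\,\mathbb E_{\rho_t}\big[\Phi(u)-\Phi(-u)\big]-u(z)$$

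is a polynomial of degree at most $k$. We have $|g|\le e$ on $[a,b]$. Under $\rho_0$, all readings vanish, so $g(0)=-u(z)$. Lemma 2.2 gives $e\gtrsim\omega^k$.

*Upper bound.* The zero rule handles bounded $N$, so let $N$ be large. Fix a small $\delta\in(0,a/2)$. Put $H_0=N^{(\delta-1)/d}$ and $\lambda_j=NH_j^d$, so that $\lambda_0=N^\delta$.

We first construct a rule with error $O(H_0^s)$. Let $\chi$ be a continuous probability density on $\mathbb R^d$ supported in $K_1$. Let $p$ be a column vector listing a $\chi$-orthonormal basis of $\mathcal P_r$. With $x_i=y_i^{H_0}$, put

$$G=\lambda_0^{-1}\sum_i\chi(x_i)p(x_i)p(x_i)^\top,\qquad f=\lambda_0^{-1}\sum_i\chi(x_i)p(x_i)u(y_i).$$

The spectrum of $\mathbb EG$ lies in $[a,b]$. By Lemma 2.3, that of $G$ lies in $[a-\delta,b+\delta]$, except with probability $O(\exp(-cN^\delta))$.

Take $R$ from Lemma 2.2 for this larger interval, with degree

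$$k_0=\Big\lceil\frac{s\log N}{d\log(1/\omega(a-\delta,b+\delta))}\Big\rceil.$$

Set $Q(t)=(1-R(t))/t$ and $\Psi=p(z)^\top Q(G)f$. This is a linear rule of order $k_0$.

Suppose the spectrum lies in the stated interval. For the input $T_u$, we have $f=G\mathbf c$, where $\|\mathbf c\|\lesssim1$ and $p(z)^\top\mathbf c=u(z)$. Its error is $O(\|R(G)\|)=O(N^{-s/d})$. The remainder $u-T_u$ contributes $O(H_0^s)$, because $\|Q(G)\|\lesssim1$ and $\lambda_0^{-1}\sum_i\chi(x_i)\le\|G\|$.

On the exceptional event, $\|G\|\lesssim N$, and so $|\Psi|\le\exp(O(\log^2N))$. Altogether, $\|\operatorname{err}\Psi\|_4\lesssim H_0^s$.

We now refine $\Psi$ by Lemma 3.5, using

$$R_j(t)=\Big(1-\frac t{b\lambda_j}\Big)^{D_j},\qquad D_j=\lceil A_1\log\lambda_j\rceil.$$

There is $c_0>0$, independent of $\delta$, such that $\mathbb EM_{j,l}/(b\lambda_j)\in[2c_0,1]$. Choose $A_1$ with $A_1\log\frac1{1-c_0}\ge s/d+1$. Lemma 2.3, with exponent $4mD_j$, gives

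$$\|R_j(M_{j,l})\|_{4m}\le\Big(1-2c_0+A\sqrt{D_j/\lambda_j}+AD_j/\lambda_j\Big)^{D_j}\le\lambda_j^{-s/d-1},$$

provided $\lambda_j$ is at least a sufficiently large constant $\lambda_*$.

Let $J$ be the last index with $\lambda_J\ge\lambda_*$. Lemma 3.5 yields error $O(N^{-s/d})$, uniformly in $\rho$, at order

$$k_0+2m\lceil A_1\delta\log N\rceil.$$

For small $\delta$ and large $N$, this is at most $(1+\epsilon)k_N$. ∎

### 3.3 Arbitrary layouts

**Theorem 3.7 (Arbitrary layouts).** *For $N\ge2n$ and every $k\ge1$,*

$$E_A(k)\asymp\min\Big\{1,\Big(\frac1n+\frac N{nk^2}\Big)^{s/d}\Big\},$$

*with constants depending only on $s$ and $d$.*

*Proof. Upper bound.* Put $D=\lfloor k/(2m)\rfloor$ and

$$H_*=A_0\Big(\frac1n+\frac N{nk^2}\Big)^{1/d},$$

where $A_0$ is a large constant. If $D=0$ or $H_*>1$, the zero rule suffices. Otherwise take $H_0=1$, and let $J$ be the last index with $H_J\ge H_*$.

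For $j\le J$, the set where $\chi_l(y^{H_j})=1$ contains at least $cnH_j^d$ whole cells. A sensor belongs to at most $2^d$ cells. Hence every admissible layout satisfies

$$c'nH_j^d\le M_{j,l}\le N.$$

Choose $R_j$ of degree $D$ for this interval by Lemma 2.2. Then we may take

$$\delta_j=\min\big\{1,\,2\exp\big(-c(H_j/H_*)^{d/2}\big)\big\}.$$

Apply Lemma 3.5 with $\Psi=0$ to each layout. The error is at most a constant times $H_J^s+\sum_j\delta_jH_j^s\lesssim H_*^s$.

*Lower bound.* By (3), it remains to prove the bound $\min\{1,N/(nk^2)\}^{s/d}$ when $k^2\le(N-n)/2$. Let $\Phi$ have order $k$ and error $e$, and put

$$t=\min\big\{n-1,\lfloor(N-n)/k^2\rfloor\big\}.$$

Call the $t$ cell centres nearest to $z$ *inner*, and the others *outer*. Let $H$ be the distance from $z$ to the nearest outer centre. Counting centres gives $t+1\le(2H/h+1)^d$, so $H\gtrsim(t/n)^{1/d}$. Let $u$ be a bump of radius $H$. It vanishes at all outer centres.

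Fix one sensor at each outer centre, leaving $N'=N-n+t$ sensors. Given nonnegative integers $j_1,\dots,j_t$ with sum at most $N'$, place $j_l$ of the remaining sensors at the $l$th inner centre. Place the rest at one fixed outer centre. Choose their labels uniformly at random, and define

$$P(j_1,\dots,j_t)=\tfrac12\,\mathbb E\big[\Phi(u)-\Phi(-u)\big]-u(z).$$

The probability that $i$ specified sensors occupy specified places is a constant times a product of falling factorials of total degree $i$. Hence $P$ is a polynomial of degree at most $k$. Moreover,

$$P(0)=-u(z),\qquad |P(j)|\le e\quad\text{if all }j_l\ge1\text{ and }\textstyle\sum_l j_l\le N'.$$

We reduce to one variable by averaging over the $\binom{M-1}{t-1}$ vectors of positive integers with sum $M$. Write $x^{\overline i}=x(x+1)\cdots(x+i-1)$. Multiplying the identities

$$\sum_{j\ge1}j^{\overline i}x^j=\frac{i!\,x}{(1-x)^{i+1}}$$

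shows that the average of $\prod_lj_l^{\overline{i_l}}$, with $i=\sum_li_l$, is

$$\Big(\prod_li_l!\Big)\binom{M+i-1}{t+i-1}\Big/\binom{M-1}{t-1}=\Big(\prod_li_l!\Big)\frac{M^{\overline i}}{t^{\overline i}}.$$

This is a polynomial in $M$ of degree $i$. Its value at $M=0$ equals the value of the original product at $j=0$, an instance of Ehrhart–Macdonald reciprocity [23].

These products span the polynomials. Thus the average of $P$ is a polynomial $g(M)$ of degree at most $k$, with $g(0)=-u(z)$ and $|g(M)|\le e$ for the integers $M\in[t,N']$.

The interval $[t,N']$ has length $N-n\ge2k^2$. On this interval, Markov's inequality gives $\max|g|\le e+\frac12\max|g|$, so $\max|g|\le2e$.

With $x=t/(N-n)\le k^{-2}$, we have

$$\omega(t,N')^{-1}=\big(\sqrt{1+x}+\sqrt x\big)^2\le\exp(2\sqrt x).$$

Lemma 2.2 now gives $u(z)\le2\exp(2)\,e$. Therefore

$$e\gtrsim(t/n)^{s/d}\gtrsim\min\{1,N/(nk^2)\}^{s/d}.\qquad∎$$

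**Remark 1.** The layouts just used occur in the set $K_y$ of [1]. In the notation of that paper, take the cell centres as the net $\hat r$, with tent functions of radius $h$ in the maximum norm. For our layouts, $M(\hat y)$ is the diagonal matrix of multiplicities. Thus $M(\hat y)\succeq I$ and $\|v(\hat y)\|\le\|T_z\|\le\sqrt C$. For fixed $C$ and tolerance, this meets the condition defining $K_y$ once $n$ is large. On that set, every net of fan-in $k\le\sqrt{N/n}$ has error bounded below by a positive constant, for all $N\ge2n$.

### 3.4 Projection nets

**Theorem 3.8 (Fan-in of the BelNet projection).** *Let $\sigma$ be continuous and not a polynomial, and let $\hat z\in K_1^C$.*

1. *The lower bounds of Theorems 3.4, 3.6 and 3.7 hold for each entry of (1), for projection nets of fan-in $k$ and any width. The upper bounds are attained by such nets.*

2. *If $\sigma$ is also $C^\infty$, there is a projection net of fan-in $m+1+\lfloor2s/d\rfloor$, with $CN^{O(1)}$ neurons, that has the following property. For every $\delta\in(0,1)$, there is a compact set $K_y\subset K_1^N$ of volume at least $1-\delta$ such that*
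$$\|\mathcal N(\hat y)u(\hat y)-u(\hat z)\|_F\lesssim\sqrt{C/\delta}\;N^{-s/d}\qquad\text{for all }\hat y\in K_y,\ u\in V.$$
*The exponent in the neuron count depends only on $s$ and $d$.*

*Proof.* Each entry of a net of fan-in $k$ is a rule of order $k$, which gives the lower bounds. Conversely, approximate each coefficient $w_{S,i}$ of a linear rule by Lemma 2.4, and place the resulting neurons in $\mathcal N^i$. They read only the sensors in $S$. Since $|u|\le1$, the additional error can be made uniformly as small as we wish.

For the second statement, use Lemma 3.1 at each point of $\hat z$. Each rule has fixed order $k$ and $O(N^k)$ coefficients. Each coefficient is a smooth function of at most $kd$ variables, with $C^1$ norm $N^{O(1)}$. By Lemma 2.4, $N^{O(1)}$ neurons approximate it within $N^{-k-s/d}$. Consequently,

$$\mathbb E\sup_{u\in V}\|\mathcal N(\hat y)u(\hat y)-u(\hat z)\|_F^2\lesssim CN^{-2s/d}.$$

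The supremum is continuous in $\hat y$. By Markov's inequality, a suitable sublevel set has the required volume. ∎

## 4 Examples

### 4.1 An optimal pairwise rule

Let $s\le1$ and $s<d/2$. This includes Lipschitz inputs in three dimensions. Here $m=1$ and $\nu=0$, and the rule of Lemma 3.1 is

$$\Phi(u)=\ell_0(u)+\sum_{j=1}^J\big[\ell_{j-1}(1)\,\ell_j(u)-\ell_j(1)\,\ell_{j-1}(u)\big].$$

Each $\ell_j$ is a kernel average of bandwidth $2^{-j}$, normalized by the expected number of sensors. For uniform sensors, this rule attains the rate $N^{-s/d}$ without sorting, neighbour search or division by an observed count. By Theorem 3.4, no sum of one-sensor terms does so.

### 4.2 Values of the thresholds

The entries below are computed from Theorems 3.4, 3.6 and 3.7.

| $d$ | $s$ | $m$ | Uniform | Unknown density, $b/a=4$ | Arbitrary, $N=2n$ |
|---|---|---|---|---|---|
| 2 | 1/2 | 1 | 2 | $\sim\frac14\log_3N$ | $\asymp\sqrt N$ |
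| 3 | 1 | 1 | 2 | $\sim\frac13\log_3N$ | $\asymp\sqrt N$ |
| 3 | 5/4 | 4 | 5 | $\sim\frac5{12}\log_3N$ | $\asymp\sqrt N$ |
| 3 | 2 | 4 | 5 or 6 | $\sim\frac23\log_3N$ | $\asymp\sqrt N$ |
| 1 | 2 | 2 | between 4 and 7 | $\sim2\log_3N$ | $\asymp\sqrt N$ |

The last row shows that the formula $k^*=m+1$ does not hold for all $s$ and $d$.

### 4.3 Labelled sensors and nonlinear nets

In the patch experiments of [1], each sensor is drawn near a prescribed grid point. If its label reveals its cell, fan-in $m$ already gives error $O(h^s)$. One takes a scale $H\asymp h$, selects a cell inside each rescaled cube $Q_l$, and interpolates at the corresponding sensors. The square-root barrier thus depends on the labels carrying no such information.

Suppose next that the projection is followed by a polynomial net of degree $q$. Each output value is then a rule of order $kq$. Our lower bounds apply to the whole network, with $kq$ in place of $k$, when it is asked to return $u(z)$. We make no such claim for general nonlinear nets, which can approximate quotients of their inputs.

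## 5 Conclusion

For Hölder inputs, the fully connected projection net of [1] can be replaced by a sparse one with no loss in the rate of (1). Bounded fan-in suffices for uniform random sensors. Logarithmic fan-in is necessary and sufficient when only positive bounds on the density are known. Fan-in of order $\sqrt N$ is necessary and sufficient for arbitrary unordered layouts that cover a fine grid with $N\ge2n$ sensors.

We have not determined the exact threshold for uniform sensors when $s\ge d/2$. There our bounds differ by at most $\lfloor2s/d\rfloor$. For fixed $d\ge2$, they give $k^*/m\to1$ as $s\to\infty$.

## References

1. Z. Zhang, W. T. Leung, H. Schaeffer. A discretization-invariant extension and analysis of some deep operator networks. arXiv:2307.09738, 2023.
2. Z. Zhang, W. T. Leung, H. Schaeffer. BelNet: Basis enhanced learning, a mesh-free neural operator. arXiv:2212.07336, 2022.
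3. T. Chen, H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Netw.* 6, 1995.
4. L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.
5. N. Hua, W. Lu. Basis operator network: A neural network-based model for learning nonlinear operators via neural basis. *Neural Netw.* 164, 2023.
6. M. Prasthofer, T. De Ryck, S. Mishra. Variable-input deep operator networks. arXiv:2205.11404, 2022.
7. T. Ingebrand et al. Basis-to-basis operator learning using function encoders. arXiv:2410.00171, 2024.
8. H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
9. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.
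10. R. L. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs. arXiv:1811.01900, 2018.
11. A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
12. J. Thomas, H. Chen, C. Ortner. Body-ordered approximations of atomic properties. *Arch. Ration. Mech. Anal.* 246, 2022.
13. B. Delyon, F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.
14. J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
15. S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer, 2001.
16. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
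17. H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 1964.
18. T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
19. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
20. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.* 8, 1999.
21. H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.
22. Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.
23. M. Beck, S. Robins. *Computing the Continuous Discretely*, 2nd ed. Springer, 2015.
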